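# Safe Multi-Agent Linear-Quadratic Control Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe policy optimization for a team of agents with known linear dynamics, Gaussian noise and convex quadratic costs, where each agent observes its own state and may use any nonlinear policy. We prove that it is undecidable whether a single quadratic safety constraint can be met. This holds for two agents, a stable time-invariant system and positive definite cost matrices. Over a finite horizon, we prove that the problem is NEXP-hard for four agents, even at inverse polynomial relative accuracy. Both results apply to the classical unconstrained decentralized LQG problem. The proofs rest on a rigidity theorem for the Gaussian channel, which lets a quadratic cost force a policy to carry out a computation.

## 1 Introduction

Safe reinforcement learning is commonly modeled by a constrained Markov decision process [2], in which one expected cost is minimized while another is kept within a budget. Yu, Yang, Kolar and Wang [27] gave a successive convex relaxation method for this problem with nonlinear policies. They applied it to the linear-quadratic regulator (LQR) with a quadratic safety constraint, and to teams in which each agent sees only its own state.

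Their guarantee has two limits. It gives a stationary point, which need not be optimal. It also requires a feasible starting point, or an assumption that excludes infeasible stationary points. For a single agent, global guarantees have since been obtained in important cases [11, 28]. We ask whether any algorithm can lift these limits for a team, at least when the system is known, linear and Gaussian and the costs are quadratic.

The question is an old one in control. Deciding whether one quadratic constraint can be met is the decision version of the decentralized linear-quadratic-Gaussian (LQG) problem. Witsenhausen [26] showed in 1968 that nonlinear policies can beat all linear ones in this problem. It has been regarded as intractable ever since. The obstacle to a proof is that the model has no evident place for a computation: it has no discrete variables, no hard constraints and no freedom in the noise law.

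**Related work.** Over a finite horizon, linear policies are optimal for static and partially nested LQG teams [24, 15]. Constant-factor approximations are known for Witsenhausen's example [14]. The closest hardness result is due to Papadimitriou and Tsitsiklis [22], who proved NP-completeness of a discrete variant of that example. Olshevsky [21] extended it to approximation. These reductions place the hard instance in non-Gaussian distributions that are part of the input.

Finite decentralized MDPs are NEXP-complete [8], and infinite-horizon partially observed MDPs are undecidable [20]. Both results use arbitrary transition kernels. Network coding over finite alphabets is also undecidable [18]. For linear systems, hardness is known for designing linear controllers of a prescribed form [10, 1] and for verifying a given predictive controller [19]. We know of no earlier hardness result for the LQG problem itself with unrestricted policies.

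We use several existing ideas. The optimality of linear coding over a matched Gaussian channel is classical [13, 6], and Başar [7] used the freedom to flip the sign of the code. The encoding of Turing machines by piecewise affine maps follows [9]. The comparison of one selected answer with a second prover comes from [12].

**Our contribution.** First, we show that every nearly optimal encoder for a matched Gaussian channel is close to a scaled orthogonal map, with polynomial error bounds. Second, we use this to prove that the existence of a safe policy is undecidable for two agents. Third, we prove that finite-horizon approximation is NEXP-hard. Since $\mathrm P\ne\mathrm{NEXP}$, this excludes deterministic polynomial-time algorithms without any complexity assumption.

## 2 Background

**Constrained multi-agent LQR.** Agent $i$ has a local state $x_t^i$ and an input $u_t^i$. The stacked vectors satisfy
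$$x_{t+1}=Ax_t+Bu_t+Gw_t,$$
where the $w_t$ are independent standard Gaussian vectors and $x_0$ is an independent centered Gaussian vector. A *policy* $\mu$ makes each $u^i_t$ a Borel function of $x_0^i,\dots,x_t^i$ and of an independent random seed shared by all agents. The problem is
$$\text{minimize } J(\mu)\quad\text{subject to}\quad D(\mu)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big[x_t^\top Qx_t+u_t^\top Ru_t\big]\le D_0, \tag{1}$$
where $J$ has the same form as $D$ and all cost matrices are positive semidefinite. In the *finite-horizon* version, the matrices may depend on $t$ and the costs are finite sums. All data are rational. We write $D^*=\inf_\mu D(\mu)$, which is the value of an unconstrained decentralized LQG problem.

**Known results.** We use three theorems.

- **(F1)** It is undecidable whether a Turing machine has an *immortal* configuration, that is, a state and an arbitrary infinite tape from which it never halts [16].
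- **(F2)** Every language in NEXP has a polynomial-time verifier that uses polynomially many coins to choose, nonadaptively, a constant number $q$ of addresses in a binary proof. It reads these bits and then decides. On a yes-instance, some proof is always accepted. On a no-instance, every proof is rejected with probability at least $1/2$ ([5, 4]; see [3, Chapter 11]). We may take $q$ to be a power of two.
- **(F3)** If $P'$ is Gaussian with covariance $\Lambda$, then $W_2^2(P,P')\le2\|\Lambda\|_{\rm op}\mathrm{KL}(P\|P')$ for every $P$, where $W_2$ is the quadratic Wasserstein distance [25].

We also use standard properties of relative entropy, including $\|\sqrt p-\sqrt{\tilde p}\|_2^2\le \mathrm{KL}(p\|\tilde p)$, and of Hermite expansions [17]. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm.

## 3 Construction

**A rigid channel.** Let $n\ge2$ and $k\le n$. Let $\Sigma$ be a $k\times k$ diagonal matrix with diagonal entries in $\{1,\dots,n\}$, and put $S=\Sigma^2$ and $\Lambda=I+S$. An encoder sees $X\sim\mathcal N(0,I_k)$ and plays $U$. A decoder sees $Y=U+N$, with independent $N\sim\mathcal N(0,I_k)$, and plays $\hat X$. Define
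$$\ell(X,U,\hat X)=U^\top\Lambda^{-1}U+(X-\hat X)^\top\Lambda(X-\hat X),\qquad \ell^*=2k-\operatorname{tr}\Lambda^{-1}.$$
Let $\mathcal O$ be the group of orthogonal matrices that commute with $S$. For every $O\in\mathcal O$, the pair
$$U=\Sigma OX,\qquad \hat X=\Lambda^{-1}(\Sigma O)^\top Y \tag{2}$$
has expected cost $\ell^*$. Lemma 1 below shows that all nearly optimal encoders are close to this form. The matrix $O$ is a free choice of the team, and we use it as memory.

To impose linear equations on $O$, we later reveal $X$ to the decoder except along one direction $\beta$. We then ask it to predict a linear function of $(U,X)$. Exact prediction is possible only if $O\beta$ satisfies a corresponding linear system.

**The two-agent system.** Let $\mathbb T\subset\mathbb R^{2m}$ be the product of $m$ unit circles. Given rational $L_0,L_1,c$, consider the recurrence
$$L_0\theta_{t-1}+L_1\theta_t=c\quad(t\ge1),\qquad \theta_0,\theta_1,\ldots\in\mathbb T. \tag{3}$$
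Take $k=n=2m$ and $\Sigma=\operatorname{diag}(1,1,2,2,\dots,m,m)$. Then $\mathcal O$ consists of the block diagonal matrices with orthogonal $2\times2$ blocks. With $\beta=(1,0,1,0,\dots,1,0)^\top$, we have $\{O\beta:O\in\mathcal O\}=\mathbb T$.

Let all $X_t,N_t$ be independent standard Gaussian vectors, and put $\Pi=I-\beta\beta^\top/m$. Define
$$Y_t=U_t+N_t,\qquad \xi_t=\beta^\top X_t/m,\qquad \Gamma_t=(\Pi X_t,\;X_t-2X_{t-1}),$$
$$V_t=2L_0\Sigma^{-1}U_{t-1}+L_1\Sigma^{-1}U_t-c\,\xi_t .$$
The local states and inputs at time $t$ are as follows.

| Agent | Local state | Input |
|---|---|---|
| 1 | $X_t,\dots,X_{t-3},\ U_{t-1},\dots,U_{t-4}$ | $U_t$ |
| 2 | $Y_{t-1},\ \Gamma_{t-2},\ \hat X_{t-2},\ \hat V_{t-3}$ | $\hat X_{t-1},\ \hat V_{t-2}$ |

At time $0$, the four $X$ registers are independent standard Gaussian vectors and all other registers are zero. The system is linear and time-invariant, and $A$ is nilpotent. The cost of round $t$ is
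$$C_t=\ell(X_t,U_t,\hat X_t)+|V_t-\hat V_t|^2. \tag{4}$$

**The four-agent system.** Fix a verifier from (F2) and an input on which it uses $r$ coins. We describe a run by $a\in\{\pm1\}^n$. The first $r$ bits are the coins, and the next $q$ bits are answers to the queries. The next $\log_2q$ bits are further coins that select one query. Let $\mathcal C$ index all the coins.

The remaining bits belong to a circuit that checks acceptance. It writes the selected address into bits $a_{\mathcal A}$ and the selected answer into $a_n$, where $n\notin\mathcal A$. For $0/1$ variables, $z=\mathrm{NAND}(x,y)$ holds exactly when $x+y+2z-z'=2$ for some bit $z'$. Correctness of the circuit, together with acceptance, is therefore a system $La=c$ with bounded integer coefficients.

Take $k=n$ and $\Sigma=I$. Put $\xi=\frac1n\sum_jX_j$, $\Pi=I-\mathbf 1\mathbf 1^\top/n$ and $V=LU-c\xi$. Let $Z=(Z_j)_{j\in\mathcal C}$ and $N'$ be further independent standard Gaussian vectors, and put $Y'=U+\sigma N'$.

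1. For $j=1,\dots,n$ in order, agent 1 sees $X_j$, also sees $Z_j$ if $j\in\mathcal C$, and plays $U_j$.
2. Agent 2 sees $(Z,Y)$ and plays $\hat X$. It then sees $\Pi X$ and plays $\hat V$.
3. For $j\in\mathcal C$ in increasing order, agent 3 sees $(X_j,Y'_j)$ and plays $\hat Z_j$.
4. Agent 4 sees $X_n$ and $(X_j,Y'_j)_{j\in\mathcal A}$, and plays $\hat U_n$.

For parameters $K$ and $\sigma$ chosen later, the cost is
$$C=K\ell(X,U,\hat X)+nq\sum_{j\in\mathcal C}(Z_j-\hat Z_j)^2+2n|V-\hat V|^2+(U_n-\hat U_n)^2. \tag{5}$$
Let each local state store that agent's observations and inputs. Then the dynamics are linear, and $C$ is a positive semidefinite quadratic form in the final state.

The first term of (5) forces $U_j\approx a_jX_j$ for some signs $a_j$. The second forces the coin bits to be fair, and the third forces $La=c$. The last forces the answers to come from one fixed proof.

## 4 Theoretical Result

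We begin with the rigidity of the channel. Below, $Z$ is information available to the decoder, and $\Omega$ is additional information available only to the encoder.

**Lemma 1.** *There are absolute constants $C_0$ and $\alpha\in(0,1]$ with the following property. Let $(Z,\Omega)$ be independent of $(X,N)$, and let $U=f(X,Z,\Omega)$ and $\hat X=g(Y,Z)$. Then $\delta=\mathbb E\ell-\ell^*$ is nonnegative, and there is a measurable $O(Z)\in\mathcal O$ such that*
$$\mathbb E|U-\Sigma O(Z)X|^2\le n^{C_0}(\delta+\delta^\alpha).$$

Our main theorem concerns the infinite horizon.

**Theorem 2.** *It is undecidable whether problem (1) has a feasible policy, and it is undecidable whether $D^*\le D_0$. Both statements hold for two agents, nilpotent $A$, positive definite $Q$ and $R$, and dynamics in which agent 2 has no influence on agent 1.*

On the yes-instances of our reduction, a policy of the form $u^i_t=-F^i_tx^i_t$ is feasible. On the no-instances, $D^*>D_0$. The theorem therefore holds for every policy class that contains time-varying linear feedback.

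Theorem 2 concerns an exact threshold. The next result allows a margin.

**Theorem 3.** *For finite-horizon problems with four agents and all data written in unary, it is NEXP-hard to distinguish $D^*\le D_0$ from $D^*\ge D_0+1$.*

Here $D_0$ is polynomially bounded, so the gap is an inverse polynomial in relative terms. The proofs are in the appendix.

The influence of one agent on another is essential. In the transition-independent model of [27], a linear system lets each agent subtract the effect of its own inputs. The finite-horizon LQG problem is then a static team, for which linear policies are optimal [24]. Our systems add influence in one direction only.

As in Witsenhausen's example, some coordinates of our systems receive no noise. We do not prove matching upper bounds, and our results do not determine the value of his scalar example.

## 5 Application to Constrained Policy Optimization

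Theorem 2 shows that no algorithm can always tell whether the feasible starting point sought in [27] exists. Supplying such a point does not make the optimal value tractable, even if the budget may be exceeded slightly.

**Corollary 4.** *Fix $s\ge1$. Consider finite-horizon instances of (1) with four agents, state dimension $d$ and unary data, given together with an explicit policy satisfying $D\le D_0-1$. It is NEXP-hard to distinguish the following cases:*

- *some policy has $D\le D_0-1$ and $J\le d^{-s}$;*
- *every policy with $D\le D_0+1$ has $J\ge1$.*

Hardness also appears with just one more vector decision than in Witsenhausen's problem.

**Corollary 5.** *Suppose that there are two agents, the first acting once and the second twice. With unary data, it is NP-hard to distinguish $D^*\le D_0$ from $D^*\ge D_0+1$.*

## A Proof of Lemma 1

It suffices to treat $U=f(X)$ and $\hat X=g(Y)$, provided that $O$ is chosen measurably from $g$ alone. The general case then follows by conditioning on $(Z,\Omega)$, since $\delta+\delta^\alpha$ is concave. We may assume that the cost is finite.

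Let $\gamma_\Lambda$ be the density of $\mathcal N(0,\Lambda)$, and let $\gamma=\gamma_I$. Define two probability densities,
$$p(x,y)=\gamma(x)\gamma(y-f(x)),\qquad \tilde p(x,y)=\gamma_\Lambda(y)\gamma_{\Lambda^{-1}}(x-g(y)).$$
The first is the density of $(X,Y)$. Their normalizing constants agree, so
$$2\,\mathrm{KL}(p\|\tilde p)=\mathbb E\big[-|X|^2-|N|^2+Y^\top\Lambda^{-1}Y+(X-\hat X)^\top\Lambda(X-\hat X)\big]=\delta .$$
Hence $\delta\ge0$. If $\delta>1$, every $O\in\mathcal O$ satisfies the claim, because $\mathbb E|U|^2\le(1+n^2)(\ell^*+\delta)$.

Assume now that $\delta\le1$. Call a quantity *small* if it is at most $n^{C'}\delta^{\alpha'}$ for absolute constants $C',\alpha'>0$. These constants change only a fixed number of times below.

**Step 1: moments.** By data processing and (F3), we can couple $Y$ with $Y^\circ\sim\mathcal N(0,\Lambda)$ so that $\mathbb E|Y-Y^\circ|^2$ is small. Since $N$ is independent of $U$, both $|\mathbb EU|$ and $|\mathbb EUU^\top-S|$ are small.

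Write $U=(Y^\circ-N)+(Y-Y^\circ)$. The first summand has a polynomially bounded fourth moment. By Cauchy–Schwarz, every event $E$ satisfies
$$\mathbb E[|U|^2\mathbf 1_E]\le n^{O(1)}\sqrt{\mathbb P(E)}+\text{small}. \tag{6}$$
This applies to any random vector with the law of $U$, since the coupling can be built on an extension of its probability space.

**Step 2: $f$ nearly preserves distances.** For $x,e\in\mathbb R^k$, put
$$\Delta=f(x+e/2)-f(x-e/2),\qquad W=|\Delta|^2-e^\top Se.$$
Let $\tilde p_X$ be the first marginal of $\tilde p$. Completing squares gives
$$\int\sqrt{p(x+\tfrac e2,y)\,p(x-\tfrac e2,y)}\,dy=\gamma(x)\exp\big(-(|e|^2+|\Delta|^2)/8\big),$$
$$\int\sqrt{\tilde p(x+\tfrac e2,y)\,\tilde p(x-\tfrac e2,y)}\,dy=\tilde p_X(x)\exp(-e^\top\Lambda e/8).$$
Let $h=\|\sqrt p-\sqrt{\tilde p}\|_2\le\sqrt{\delta/2}$. By Cauchy–Schwarz, the two left sides differ by at most $2h$ in $L^1(dx)$. Also $\|\tilde p_X-\gamma\|_1\le2h$. Therefore, for every $e$,
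$$\int\gamma(x)\,|\exp(-W/8)-1|\,dx\le3\sqrt\delta\,\exp(e^\top\Lambda e/8). \tag{7}$$

Put $\tau=1/\operatorname{tr}\Lambda\le1/(2k)$ and $\rho=1-\tau$. Let $X',X''$ be standard Gaussian vectors with cross-covariance $\rho I$. Take $x=(X'+X'')/2$ and $e=X'-X''$. These are independent, with covariances $(1-\tau/2)I$ and $2\tau I$. The density of $x$ is at most $2\gamma$, and
$$\mathbb E\exp(e^\top\Lambda e/8)=\prod_i(1-\tau\Lambda_{ii}/2)^{-1/2}\le2.$$
Thus (7) gives $\mathbb E|\exp(-W/8)-1|\le12\sqrt\delta$, and so $\mathbb P(|W|>\delta^{1/4})=O(\delta^{1/4})$. On this event, use $|W|\le2|f(X')|^2+2|f(X'')|^2+e^\top Se$ together with (6). It follows that $\mathbb E|W|$ is small.

**Step 3: $f$ is nearly linear.** Let $f=\sum_jf_j$ be the Hermite decomposition, with $f_1(x)=Mx$. Then
$$\mathbb E|\Delta|^2=2\sum_{j\ge1}(1-\rho^j)\|f_j\|_2^2\ \ge\ 2\tau\,\mathbb E|U-\mathbb EU|^2+2\tau\rho\sum_{j\ge2}\|f_j\|_2^2 .$$
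The left side equals $2\tau\operatorname{tr}S+\mathbb EW$. By Step 1, $\mathbb E|U-\mathbb EU|^2$ differs from $\operatorname{tr}S$ by a small amount. Hence $\sum_{j\ge2}\|f_j\|_2^2$ is small. So are $\mathbb E|U-MX|^2$ and $|MM^\top-S|$.

The polar decomposition of $\Sigma^{-1}M$ now gives an orthogonal $O_1$ for which $\mathbb E|U-\Sigma O_1X|^2$ is small. Put $H=O_1^\top SO_1-S$. Substituting this approximation of $f$ into $W$ shows that $\mathbb E|e^\top He|$ is small.

The $L^1$ and $L^2$ norms of a quadratic Gaussian polynomial agree up to an absolute factor [17], and $\operatorname{Var}(e^\top He)=8\tau^2|H|^2$. Hence $|H|=|SO_1-O_1S|$ is small. Distinct diagonal entries of $S$ differ by at least one, so the part of $O_1$ that connects different eigenspaces is small.

Delete that part and take the polar factor of each remaining block. The polar factor is a nearest orthogonal matrix, so this at most doubles the distance from $O_1$. We obtain $O_2\in\mathcal O$ for which $\mathbb E|U-\Sigma O_2X|^2$ is small.

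**Step 4: the decoder determines the matrix.** Let $\varphi(x,y)=y\operatorname{sign}(x)^\top$. The difference between $\mathbb E_p\varphi=\mathbb E[U\operatorname{sign}(X)^\top]$ and $\sqrt{2/\pi}\,\Sigma O_2$ is small. So is
$$|\mathbb E_p\varphi-\mathbb E_{\tilde p}\varphi|\le h\big(\|\varphi\|_{L^2(p)}+\|\varphi\|_{L^2(\tilde p)}\big).$$
The matrix $F=\sqrt{\pi/2}\,\Sigma^{-1}\mathbb E_{\tilde p}\varphi$ depends only on $g$. Let $O$ be a nearest point of the compact set $\mathcal O$ to $F$, chosen by a Borel rule. Then $|O-O_2|\le2|F-O_2|$ is small, which proves the lemma. ∎

## B Proof of Theorem 2

**Step 1: solvability of (3) is undecidable.** Take a Turing machine with alphabet $\{0,\dots,d-1\}$. For a symbol $a$, the map $z\mapsto(z+2a)/(2d)$ sends $[0,1]$ onto an interval $I_a$. These closed intervals are disjoint.

Encode a half-tape $(a_1,a_2,\dots)$ by $\sum_i2a_i(2d)^{-i}$. Pushing $a$ applies the map above, and popping $a$ applies its inverse. A configuration becomes a point $\zeta\in[0,1]^3$ that records the state and the two half-tapes. One step of the machine is a rational affine map on each non-halting box $\{\text{state}\}\times I_b\times I_a$.

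An immortal configuration gives an infinite orbit in these boxes. Conversely, decode any number in $[0,1]$ by popping symbols for as long as possible, and pad with zeros if popping stops. On the boxes, this decoding commutes with the machine's step. Hence every infinite orbit gives an immortal configuration.

Introduce a $0/1$ selector for each box, and require the selectors to sum to one. Membership of $\zeta_{t-1}$ in a box, and the corresponding update, are finitely many affine inequalities $\psi(\zeta_{t-1},\zeta_t)\le0$. Choose a positive integer $M$ that bounds every $|\psi|$ on $[0,1]^6$. Replace each inequality by
$$\psi+2M\cdot\text{slack}=M(1-\text{selector}),\qquad\text{slack}\in[0,1].$$
This imposes the inequality exactly when its selector is one. Represent each variable as $(1+z)/2$, where $(z,z')$ lies on its own unit circle, and impose $z'=0$ for selectors. The result has the form (3). By (F1), its solvability is undecidable.

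If (3) has no solution, compactness gives a length $T_0$ for which it has no finite solution. By compactness again, there is $\eta>0$ such that
$$\sum_{t=1}^{T_0}|L_0\theta_{t-1}+L_1\theta_t-c|^2\ge\eta\qquad\text{for all }\theta_0,\dots,\theta_{T_0}\in\mathbb T. \tag{8}$$

**Step 2: positive definite costs.** In the two-agent system, define $Q'$ by
$$\begin{aligned}x_t^\top Q'x_t={}&\tfrac14\sum_{i=1}^4U_{t-i}^\top\Lambda^{-1}U_{t-i}+(X_{t-2}-\hat X_{t-2})^\top\Lambda(X_{t-2}-\hat X_{t-2})+|V_{t-3}-\hat V_{t-3}|^2\\&+\sum_{i=0}^3|X_{t-i}|^2+|Y_{t-1}-U_{t-1}|^2+\big|\Gamma_{t-2}-(\Pi X_{t-2},X_{t-2}-2X_{t-3})\big|^2 .\end{aligned}$$
As a form in the registers, this vanishes only at zero, so $Q'\succ0$. The first line redistributes the costs (4) over time. The second line has expectation $5k$ for $t\ge1$, whatever the policy.

Choose a rational $\epsilon>0$ with $Q'\succ\epsilon I$. The state contains a copy of $u_{t-1}$. Subtract $\epsilon|u_{t-1}|^2$ from the state cost to obtain $Q\succ0$, and set $R=\epsilon I$. Then
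$$\sum_{t=0}^{T+4}\mathbb E[x_t^\top Qx_t+u_t^\top Ru_t]\ge\sum_{t=0}^T(\mathbb EC_t+5k). \tag{9}$$
The two sides differ by a bounded amount when second moments are bounded. Set $D_0=\ell^*+5k$.

**Step 3: a solution of (3) gives a feasible policy.** If $U_s=\Sigma O_sX_s$ for $s=t-1,t$, then $X_t=\Pi X_t+\beta\xi_t$ gives
$$V_t=(L_0O_{t-1}+L_1O_t)\Pi X_t-L_0O_{t-1}(X_t-2X_{t-1})+r_t\xi_t, \tag{10}$$
where $r_t=L_0O_{t-1}\beta+L_1O_t\beta-c$.

Given a solution of (3), choose $O_t\in\mathcal O$ with $O_t\beta=\theta_t$ and use (2). Then $r_t=0$ for $t\ge1$. Thus $V_t$ is a linear function of $\Gamma_t$, and agent 2 can play $\hat V_t=V_t$. This is time-varying linear feedback with $D=D_0$.

**Step 4: $D^*\le D_0$ gives a solution of (3).** Let $H_t$ consist of the seed, $Y_0,\dots,Y_{t-1}$ and $\Gamma_{-1},\dots,\Gamma_{t-1}$. Then $\hat X_t$ is a function of $(H_t,Y_t)$, and $\hat V_t$ is a function of $(H_{t+1},Y_{t+1})$. Lemma 1 applies to round $t$ with $Z=H_t$ and $\Omega=(X_s)_{s<t}$. It shows that the channel cost is at least $\ell^*$, and it supplies a matrix $O_t=O_t(H_t)$.

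Suppose that $D^*\le D_0$. By (9), there is a sequence of policies and horizons $T\to\infty$ along which $\sum_{t\le T}(\mathbb EC_t-\ell^*)=o(T)$. Lemma 1 and concavity give
$$\sum_{t\le T}\mathbb E|U_t-\Sigma O_tX_t|^2=o(T),\qquad\sum_{t\le T}\mathbb E|V_t-\hat V_t|^2=o(T). \tag{11}$$

We must show that agent 2 remains uncertain about $\xi_t$, although agent 1 could leak information over many rounds. For the analysis only, let $\tilde\xi_t$ be $\xi_t$ plus a fresh standard Gaussian variable. Put
$$\mathcal G_t=\sigma(H_{t+1},Y_{t+1},\tilde\xi_0,\dots,\tilde\xi_{t-1}).$$
Let $P$ be the joint law of the seed and of $X,\tilde\xi,Y$ up to time $T$. Let $P^*$ be the law obtained by instead generating $Y_t=\Sigma O_t(H_t)X_t+N_t$ recursively. The chain rule gives
$$\mathrm{KL}(P\|P^*)=\tfrac12\sum_{t\le T}\mathbb E|U_t-\Sigma O_tX_t|^2=o(T).$$
Let $\kappa_t$ be the relative entropy between the conditional laws of $\tilde\xi_t$ given $\mathcal G_t$ under $P$ and under $P^*$. The field $\mathcal G_{t+1}$ contains $\mathcal G_t$ and determines $\tilde\xi_t$. Data processing and the chain rule therefore give
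$$\sum_{t<T}\mathbb E\kappa_t=o(T). \tag{12}$$

Under $P^*$, condition on $\mathcal G_t$. The values $\Gamma_{-1},\dots,\Gamma_t$ confine $(X_{-2},\dots,X_t)$ to a line, on which
$$X_s=\text{known vector}+2^{s-t}\beta\,\xi_t.$$
The conditioning fixes the matrices $O_s$. The last observation $Y_{t+1}$ is $\mathcal N(0,\Lambda)$ independently of the past, so it carries no information about $\xi_t$. The prior and all remaining likelihoods are Gaussian along the line. Thus $\xi_t$ is conditionally Gaussian, with precision at least $m$ and at most
$$\sum_{j\ge0}4^{-j}(m+m^3+1)\le4m^3.$$
The three summands come from the prior, the $Y_s$ and the $\tilde\xi_s$, using $|\Sigma O_s\beta|^2\le m^3$.

Put $v=1/(4m^3)$. Under $P^*$, the conditional law of $\tilde\xi_t$ is Gaussian with variance in $[1+v,2]$. Standard deviations differ by at most the $W_2$ distance, which is at most $2\sqrt{\kappa_t}$ by (F3). Hence there is $\bar\kappa>0$, depending only on $m$, such that
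$$\operatorname{Var}_P(\xi_t\mid\mathcal G_t)=\operatorname{Var}_P(\tilde\xi_t\mid\mathcal G_t)-1\ge v/2\qquad\text{whenever }\kappa_t\le\bar\kappa.$$

Let $V_t^*$ be the right side of (10). The quantities $r_t$, $\hat V_t$ and $V_t^*-r_t\xi_t$ are $\mathcal G_t$-measurable. Therefore
$$\mathbb E|V_t^*-\hat V_t|^2\ge\tfrac v2\,\mathbb E\big[|r_t|^2\mathbf 1\{\kappa_t\le\bar\kappa\}\big].$$
By (11), the left sides sum to $o(T)$ over $1\le t<T$. The $r_t$ are uniformly bounded, so (12) and Markov's inequality give $\sum_{1\le t<T}\mathbb E|r_t|^2=o(T)$.

If (3) had no solution, we could apply (8) pathwise to $\theta_t=O_t\beta$. The same sum would then be at least $\eta\lfloor(T-1)/T_0\rfloor$, a contradiction.

Solvability of (3), feasibility of (1), and $D^*\le D_0$ are therefore equivalent. ∎

## C Proof of Theorem 3 and the Corollaries

Use the four-agent system, for which $\ell^*=3n/2$. Put
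$$b=K\ell^*+nq|\mathcal C|(1-2/\pi).$$
Let $1/\sigma$ be a polynomially bounded integer that is at least $280n^2q^2$.

**Yes-instances.** Fix a proof that is always accepted. Agent 1 sets $a_j=\operatorname{sign}Z_j$ for $j\in\mathcal C$, answers according to the proof, evaluates the circuit, and plays $U_j=a_jX_j$. Agent 2 knows $Z$ and hence $a$. It attains $\ell^*$ and predicts $V=L\operatorname{diag}(a)\Pi X$ exactly.

Agents 3 and 4 read bit $j$ as $\operatorname{sign}(X_jY'_j)$. Given $Z$, each reading is wrong with probability $\arctan(\sigma)/\pi\le\sigma$. Agent 3 plays $\sqrt{2/\pi}$ times its reading, with mean squared error at most $1-2/\pi+3\sigma$. Agent 4 plays $X_n$ times the proof bit at the address it reads, with error at most $4n\sigma$. Thus
$$\mathbb EC\le b+7n^2q\sigma\le b+1/(40q). \tag{13}$$

**No-instances.** We show that, for a sufficiently large polynomial $K$, every policy satisfies
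$$\mathbb EC\ge b+1/(5q). \tag{14}$$
By conditioning on the seed, we may assume that the policy is deterministic. We may also assume that $\mathbb EC\le b+1$. Then $\mathbb E\ell-\ell^*\le(n^2q+1)/K$, and the last three terms of (5) have total expectation at most $n^2q+1$.

*Step 1: extracting bits.* Take $O=O(Z)$ from Lemma 1, and let $M=\mathbb E[UX^\top\mid Z]$. By Bessel's inequality, $\mathbb E|M-O|^2\le\mathbb E|U-OX|^2$. The order of play makes $M$ lower triangular. It also makes $M_{jj}$ a function of $Z_{\le j}=(Z_i)_{i\in\mathcal C,\,i\le j}$.

For each split of the indices into $\{1,\dots,j\}$ and the rest, the two off-diagonal blocks of an orthogonal matrix have equal norm. So the off-diagonal part of $O$ has squared norm at most $n|M-O|^2$. Since $(1-|O_{jj}|)^2\le1-O_{jj}^2$, the matrix $O$ is within $\sqrt{2n}\,|M-O|$ of a diagonal sign matrix.

Set $a_j=\operatorname{sign}M_{jj}$, with $\operatorname{sign}0=1$. Then $\operatorname{diag}(a)$ is a nearest diagonal sign matrix to $M$, and so
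$$|O-\operatorname{diag}(a)|\le(2+\sqrt{2n})|M-O|.$$
Put $U^*=\operatorname{diag}(a)X$ and $\varepsilon^2=\mathbb E|U-U^*|^2$. By Lemma 1, a polynomial $K$ makes $\varepsilon$ smaller than any prescribed inverse polynomial. Each $a_j$ depends only on $Z_{\le j}$.

*Step 2: replacing the encoder.* Let $P$ and $P^*$ be the laws of $(Z,X,Y,Y')$ under $U$ and $U^*$. Their relative entropy is $\varepsilon^2(1+\sigma^{-2})/2$. By Pinsker's inequality, their total variation distance is at most any $\tau\in(0,1]$ with $\tau\ge\varepsilon/\sigma$.

Write the last three terms of (5) as $|\varphi-h|^2$, where $\varphi$ lists the weighted targets and $h$ the weighted estimates. Let $\varphi^*$ be $\varphi$ with $U^*$ in place of $U$. It is a function of $(Z,X)$ with polynomially bounded fourth moments, and $\|\varphi-\varphi^*\|_2\le n^{O(1)}\varepsilon$.

Let $[\cdot]$ clip each coordinate at $\pm\tau^{-1/4}$. Clipping is a contraction and respects the information constraints. It changes $\varphi^*$ by at most $n^{O(1)}\tau^{1/4}$ in $L^2$. The expectations of $|[\varphi^*]-[h]|^2$ under $P$ and $P^*$ differ by at most $n^{O(1)}\tau^{1/2}$. Hence
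$$\|\varphi^*-[h]\|_{L^2(P^*)}\le\|\varphi-h\|_{L^2(P)}+n^{O(1)}\tau^{1/4}. \tag{15}$$
Choose $K$ so that the replacement raises these three costs by at most $1/(20q)$ in total. It remains to bound them under $P^*$, for arbitrary admissible estimates.

*Step 3: the three tests.* For $j\in\mathcal C$, let $\nu_j=\mathbb E[a_j\mid Z_{<j}]$. The estimate $\hat Z_j$ depends only on $(Z_{<j},a_j)$ and on variables independent of $Z$. Condition on $Z_{<j}$. Put $p=(1+\nu_j)/2$ and $t=\Phi^{-1}(p)$, where $\Phi$ is the normal distribution function.

A half-line maximizes $|\mathbb E[Z_j\mathbf 1_E]|$ among events $E$ of probability $p$. So learning $a_j$ reduces the variance of $Z_j$ by at most $e^{-t^2}/(2\pi p(1-p))$. The square $[-|t|,|t|]^2$ has no more Gaussian measure than the centered disc of equal area. This gives Pólya's inequality $4p(1-p)\ge e^{-2t^2/\pi}$ [23]. The variance reduction is therefore at most
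$$\tfrac2\pi(1-\nu_j^2)^{\pi/2-1}\le\tfrac2\pi(1-\nu_j^2/2).$$
This bound also holds when $p\in\{0,1\}$. Hence
$$\mathbb E(Z_j-\hat Z_j)^2\ge1-2/\pi+\mathbb E\nu_j^2/\pi. \tag{16}$$

Next, $V=L\operatorname{diag}(a)\Pi X+(La-c)\xi$ and $\operatorname{Var}(\xi\mid Z,Y,\Pi X)=1/(2n)$. Since $La-c$ is an integer vector,
$$2n\,\mathbb E|V-\hat V|^2\ge\mathbb P(La\ne c). \tag{17}$$

Finally, $\hat U_n$ depends on $Z$ only through $a_{\mathcal A}$. Define a proof $\chi$ by assigning to each address the most likely value of $a_n$ given that address, with arbitrary values at addresses of probability zero. Then
$$\mathbb E(a_nX_n-\hat U_n)^2\ge\mathbb E\operatorname{Var}(a_n\mid a_{\mathcal A})\ge\mathbb P\big(a_n\ne\chi(a_{\mathcal A})\big). \tag{18}$$

*Step 4: soundness.* Using fresh randomness, couple each coin $a_j$ with a bit $a'_j$ that is uniform given $Z_{<j}$ and the earlier $a'_i$. This can be done with $\mathbb P(a'_j\ne a_j)=\mathbb E|\nu_j|/2$.

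The bits $a'_j$ are independent and uniform. The $q$ answers depend only on $Z_1,\dots,Z_r$. Hence the query selected by $a'$ is independent of the answers and the first $r$ bits of $a'$ jointly.

With probability at least $1/2$, the verifier rejects $\chi$ on the coins $a'$. In that case, either it also rejects the answers in $a$, or some answer differs from $\chi$. A differing answer is selected with probability at least $1/q$. Thus
$$\frac1{2q}\le\frac12\sum_{j\in\mathcal C}\mathbb E|\nu_j|+\mathbb P(La\ne c)+\mathbb P\big(a_n\ne\chi(a_{\mathcal A})\big).$$
Combine this with (16)–(18) and the inequality $|\nu|/2\le nq\nu^2/\pi+\pi/(16nq)$. Under $P^*$, the last three terms of (5) have expectation at least
$$nq|\mathcal C|(1-2/\pi)+\frac1{2q}-\frac{\pi}{16q}\ \ge\ nq|\mathcal C|(1-2/\pi)+\frac1{4q}.$$
Subtracting the replacement error $1/(20q)$ and adding $K\mathbb E\ell\ge K\ell^*$ proves (14).

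Set $D=40q\,\mathbb EC$, and compute an integer $D_0\in[40qb+2,\,40qb+4]$. By (13) and (14), yes-instances have $D^*\le D_0-1$ and no-instances have $D^*\ge D_0+4$. The dimension, the horizon, and all numerators and denominators are polynomially bounded. This proves Theorem 3. ∎

**Proof of Corollary 4.** Split $40q\,\mathbb EC$ into $D$, formed from the first two terms of (5), and $J$, formed from the last two. Take $a_j=\operatorname{sign}Z_j$ on $\mathcal C$ and $a_j=1$ elsewhere. Use the estimates $\hat X$ and $\hat Z_j$ from the yes-case, and set the other estimates to zero. This explicit policy has $D\le D_0-1$.

On a yes-instance, the policy that follows the proof has $D\le D_0-1$ and $J\le160qn\sigma$. The dimension $d$ does not depend on $\sigma$, so an inverse polynomial $\sigma$ gives $J\le d^{-s}$. On a no-instance, $D+J\ge D_0+4$ for every policy. ∎

**Proof of Corollary 5.** Encode circuit satisfiability as $La=c$ with $a\in\{\pm1\}^n$, as in Section 3. Take $\Sigma=\operatorname{diag}(1,\dots,n)$, so that $\mathcal O$ consists of the diagonal sign matrices. Define $\xi$ and $\Pi$ as in the four-agent system.

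Agent 1 sees $X$ and plays $U$. Agent 2 sees $Y$ and plays $\hat X$. It then sees $\Pi X$ and estimates $V=L\Sigma^{-1}U-c\xi$. The cost is $K\ell+4\operatorname{tr}(\Lambda)|V-\hat V|^2$.

A solution of $La=c$ gives expected cost $K\ell^*$. If there is none, then every encoder of the form (2) makes the second term at least $4$ in expectation, because $\operatorname{Var}(\xi\mid Y,\Pi X)=1/\operatorname{tr}\Lambda$. For a large polynomial $K$, Lemma 1 and the replacement argument (15) then give $D^*\ge K\ell^*+3$. Take $D_0=\lceil K\ell^*\rceil$. ∎
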